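\documentclass[12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{A short proof of stochastic stability in a neural field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The neural field model of Li and Xu is a finite network of
integrate-and-fire neurons, each driven by Poisson input of positive
rate. Their main theorem says that it has a unique invariant
probability measure, with exponential convergence in a weighted total
variation norm. We give a short self-contained proof of this theorem,
with an explicit rate. The proof rests on an integer-valued function
that drops at every jump of the network except the end of a refractory
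period. It uses no minorization condition, no time discretization, and
no general ergodic theorem.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic networks of spiking neurons lie between detailed biophysical
models and mean-field equations. They can be simulated at the scale of
many cortical columns, and they retain the correlations between spikes.
Firing rates and correlations measured in such a simulation describe
the network only if it forgets its initial state. Stochastic stability
is therefore the first mathematical question about a model of this
kind.

Li, Chariker and Young \cite{LCY} introduced a Markov model of one
population of neurons, and Li and Xu \cite{LX} extended it to an array
of interacting populations. The state space is infinite, because any
number of synaptic kicks may be waiting to take effect. When every
neuron has a positive external drive, the process has a unique
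invariant probability measure, and it converges exponentially fast in
total variation weighted by the number of these pending kicks
\cite[Theorem 3.1]{LX}.

The proofs in \cite{LCY, LX} are the only ones that we know of, and
they have the same four parts. A drift inequality is derived for the
chain sampled at multiples of a small time step. A minorization is
obtained by constructing a favorable sequence of events. Harris'
theorem \cite{HM, MT} is applied to the sampled chain. Finally, a
continuity argument carries the conclusion over to continuous time. The
later paper \cite{LL} refers to this proof for networks with a fixed
connection graph. The sampling can be avoided by quoting the
continuous-time theory of \cite{DMT}, but the convergence itself is
then still supplied by a general theorem.

Our aim is to prove the whole of \cite[Theorem 3.1]{LX} directly. The
observation behind the proof is that a spike, although it creates many
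pending kicks, can be counted as a step \emph{down}. We charge each
neuron in advance for its next spike, at the moment when it leaves the
refractory state. This gives a function $\ell$, with values in the
nonnegative integers, that strictly decreases at every other kind of
jump and vanishes at a single state. For two independent copies of the
network, the sum of the two values of $\ell$ has the same properties,
and the copies agree when it reaches zero. One inequality for a concave
function of this sum then does the work of all four parts above.

The general tools are not new. Independent coupling is due to Doeblin
(see \cite{Lin}). Choosing the increments of a distance so that a
coupling contracts is the method of Chen \cite{Chen}; see \cite{CLW}
for comparisons with birth--death processes. The closest work in
spirit is that of Eberle, Guillin and Zimmer \cite{EGZ}, who use
concave distances to obtain Harris-type theorems for diffusions without
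small sets. We construct the invariant measure by completeness, as
Hairer and Mattingly do \cite{HM}. Charging in advance is the potential
method of amortized analysis \cite{Tar}, and the state at which $\ell$
vanishes is the one used for the minorization in \cite{LCY, LX}. What
we add is the function $\ell$ and the resulting reduction of the
theorem to a one-dimensional estimate.

Section 2 recalls the model. Section 3 states the theorem and proves
it. Section 4 contains concluding remarks.

\section{Stochastic model of the neural field}

\subsection{Model description}
The model of \cite{LX} is a finite rectangular array of local
populations of excitatory ($E$) and inhibitory ($I$) neurons. The
geometry plays no role below, so we label all neurons of the array by
$i = 1, \dots, n$. Fix integers $M \geq 1$ and $M_r \geq 0$. Neuron $i$
has a membrane potential
$$
  V_i \in \Gamma = \{-M_r, \dots, M\} \cup \{\cR\} \,,
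$$
and it carries $H^E_i$ excitatory and $H^I_i$ inhibitory \emph{pending
kicks}. We call it \emph{refractory} if $V_i = \cR$ and \emph{active}
otherwise. There are three kinds of jumps, governed by independent
exponential clocks.

\begin{itemize}
\item \emph{Recovery.} A refractory neuron moves to potential $0$ at
  rate $1/\tau_{\cR}$.
\item \emph{External kick.} The potential of an active neuron $i$
  increases by $1$ at rate $\lambda_i$.
\item \emph{Synaptic kick.} Each pending kick of type $Q \in \{E, I\}$
  takes effect at rate $1/\tau_Q$ and is then removed. If its neuron is
  refractory, nothing else happens. Otherwise the potential moves by a
  possibly random integer amount, upward if $Q = E$ and downward if
  $Q = I$, but not below $-M_r$.
\end{itemize}

We call the last two kinds \emph{kick jumps}. If a kick takes $V_i$ to
$M$ or above, neuron $i$ \emph{spikes} as part of the same jump. It
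becomes refractory, and each neuron in a random set receives one new
pending kick, of the same type as neuron $i$.

In \cite{LX} this set is chosen by coin flips in the population of $i$
and the adjacent populations, and the size of a synaptic kick is a
randomly rounded constant that depends on the two types involved. We
will not need these distributions.

\subsection{Parameters}
Throughout the paper,
\begin{equation}
\label{param}
  \tau_E, \ \tau_I, \ \tau_{\cR}, \ \lambda_1, \dots, \lambda_n
  \in (0, \infty) \,.
\end{equation}
The synaptic strengths and connection probabilities are arbitrary.
Positivity of the drive is stated in \cite{LCY}. It is implicit in
\cite{LX}, where the proof of Lemma 3.8 brings every neuron to
threshold by external kicks. It cannot simply be omitted: with no
drive, every state in which all neurons are active and below threshold,
and no kick is pending, is absorbing.

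\section{Stochastic stability and its proof}

\subsection{Statement of results}
The rules above define a Markov jump process $\Phi_t$ on the countable
set $\bX = (\Gamma \times \mathbb{Z}_+ \times \mathbb{Z}_+)^n$, where
$\mathbb{Z}_+ = \{0, 1, 2, \dots\}$. Write $P^t$ for its transition
kernel, and put
$$
  H(\bx) = \sum_{i = 1}^n (H^E_i + H^I_i) \,, \qquad
  U(\bx) = H(\bx) + 1 \,.
$$
For a signed measure $\mu$ and a function $\eta$ on $\bX$, let
$\mu(\eta) = \sum_{\bx} \mu(\bx) \eta(\bx)$ and
$$
  \|\mu\|_U = \sum_{\bx \in \bX} U(\bx) |\mu(\bx)| \,, \qquad
  \|\eta\|_U = \sup_{\bx \in \bX} \frac{|\eta(\bx)|}{U(\bx)} \,.
$$
The signed measures with $\|\mu\|_U < \infty$ form a Banach space
$L_U(\bX)$. The following is \cite[Theorem 3.1]{LX}.

\begin{thm}
\label{main}
Assume \eqref{param}. Then $\Phi_t$ has exactly one invariant
probability measure $\pi$, and $\pi \in L_U(\bX)$. Moreover, for some
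$C_1, C_2 > 0$ and $r \in (0,1)$, the following hold for all
$t \geq 0$.
\begin{itemize}
\item[(a)] Every probability measure $\mu \in L_U(\bX)$ satisfies
$$
  \|\mu P^t - \pi\|_U \leq C_1 r^t \|\mu - \pi\|_U \,.
$$
\item[(b)] Every function $\eta$ with $\|\eta\|_U < \infty$ satisfies
$$
  \|P^t \eta - \pi(\eta)\|_U \leq C_2 r^t \|\eta - \pi(\eta)\|_U \,.
$$
\end{itemize}
\end{thm}

Values of $C_1$ and $r$ are given in \eqref{const}, and one may take
$C_2 = C_1 (1 + \pi(U))$.

\subsection{Probabilistic preliminaries}
We need one estimate, for an integer quantity that rises at a bounded
rate and falls at a rate at least proportional to its size. We write
$\mathbb{E}[Y; A]$ for $\mathbb{E}[Y \mathbf{1}_A]$.

\begin{lem}
\label{descent}
Let $\Psi_t$ be a non-explosive Markov jump process on a countable set
$S$, let $W : S \to \mathbb{Z}_+$, and let $T$ be the first time at
which $W(\Psi_t) = 0$. Suppose that $b, c, \Lambda > 0$ and that, from
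every state with $W = k \geq 1$,
\begin{itemize}
\item the jumps that raise $W$ have total rate at most $\Lambda$, and
  each raises it by at most $b$;
\item the jumps that lower $W$ have total rate at least $ck$.
\end{itemize}
Put $\theta = 2 b \Lambda / c$ and $\gamma = \frac{c}{2} e^{-\theta}$.
Then for all $z \in S$ and $t \geq 0$,
$$
  \mathbb{E}_z[W(\Psi_t); \, t < T] \leq e^{\theta} e^{-\gamma t} W(z) \,.
$$
\end{lem}

\begin{proof}
Let $g(0) = 0$, and for $k \geq 1$ let
$$
  d_k = \prod_{j \geq k} \max\{1, \theta / j\} \,, \qquad
  g(k) = d_1 + \dots + d_k \,.
$$
The sequence $d_k$ is nonincreasing, and $\theta d_{k+1} \leq k d_k$.
Also $1 \leq d_k \leq d_1 = \theta^{\lfloor \theta \rfloor} / \lfloor
\theta \rfloor ! \leq e^{\theta}$, so $f = g \circ W$ satisfies
$W \leq f \leq e^{\theta} W$.

Let $L$ be the rate matrix of $\Psi_t$. From a state with
$W = k \geq 1$, a jump that raises $W$ adds at most $b d_{k+1}$ to $f$,
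and a jump that lowers $W$ subtracts at least $d_k$. Since
$\Lambda b = c \theta / 2$, at such a state
\begin{equation}
\label{key}
  L f \leq \Lambda b \, d_{k+1} - c k d_k
  \leq - \frac{c}{2} k d_k \leq - \frac{c}{2} k \leq - \gamma f \,.
\end{equation}

To integrate \eqref{key}, we may assume $W(z) \geq 1$. Take a finite
set $F \subset \{W \geq 1\}$ containing $z$. Let $T_F$ be the exit time
from $F$ and $L_F$ the restriction of $L$ to $F \times F$, so that
$$
  u(t) := \mathbb{E}_z[f(\Psi_t); \, t < T_F] = (e^{t L_F} f)(z) \,.
$$
Since $f \geq 0$, we have $L_F f \leq L f \leq -\gamma f$ on $F$. The
entries of $e^{t L_F}$ are nonnegative, so $u' \leq -\gamma u$ and
$u(t) \leq e^{-\gamma t} f(z)$. Now let $F$ increase to $\{W \geq 1\}$.
By non-explosion, the events $\{t < T_F\}$ increase to $\{t < T\}$.
Monotone convergence and $W \leq f \leq e^{\theta} W$ give the claim.
\end{proof}

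\subsection{Proof of the main result}
Set
$$
  a = M + M_r + 1 \,, \quad b = a n + M + 1 \,, \quad
  c = \frac{1}{a} \min \Big\{ \frac{1}{\tau_E}, \frac{1}{\tau_I},
  \frac{\min_i \lambda_i}{n + 1} \Big\} \,,
$$
and define
$$
  \ell(\bx) = a H(\bx) + \sum_{i \,:\, V_i \neq \cR} (b - V_i) \,.
$$
Each term of the sum is an integer between $an + 1$ and $a(n+1)$. Hence
\begin{equation}
\label{compare}
  U - 1 \leq \ell \leq a n (n+1) U \,,
\end{equation}
and $\ell$ vanishes exactly at the state $\bx_0$ in which all neurons
are refractory and no kick is pending.

\begin{lem}
\label{level}
Every recovery raises $\ell$ by $b$, and recoveries have total rate at
most $n / \tau_{\cR}$. Every kick jump lowers $\ell$ by at least $1$,
and kick jumps have total rate at least $c \ell$. Consequently $\Phi_t$
is non-explosive, and
\begin{equation}
\label{growth}
  P^t U(\bx_0) \leq 1 + b n t / \tau_{\cR} \,.
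\end{equation}
\end{lem}

\begin{proof}
A recovery adds the term $b - 0$ to the sum, and at most $n$ neurons
are refractory. For a kick jump at neuron $i$ there are three cases.
\begin{itemize}
\item If the neuron spikes, the term $b - V_i \geq an + 1$ disappears,
  while $aH$ grows by at most $an$.
\item An external kick without a spike lowers $b - V_i$ by $1$.
\item A synaptic kick without a spike lowers $aH$ by $a$, and changes
  the sum by at most $M + M_r = a - 1$.
\end{itemize}
If $m$ neurons are active, the choice of $c$ shows that kick jumps have
total rate at least $c a H + c a (n+1) m \geq c \ell$.

Generate the recoveries by giving each neuron a Poisson clock of rate
$1/\tau_{\cR}$, which is ignored while the neuron is active. Let $N_t$
count all rings in $[0, t]$. The total increase of $\ell$ in $[0,t]$ is
at most $b N_t$. As $\ell \geq 0$, at most $\ell(\Phi_0) + b N_t$ kick
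jumps occur in $[0,t]$, so there is no explosion. If $\Phi_0 = \bx_0$,
then $U(\Phi_t) \leq 1 + b N_t$ by \eqref{compare}, which gives
\eqref{growth}.
\end{proof}

We now apply Lemma \ref{descent} to two copies of the network. Put
\begin{equation}
\label{const}
  \theta = \frac{4 b n}{c \tau_{\cR}} \,, \qquad
  r = \exp \Big( - \frac{c}{2} e^{-\theta} \Big) \,, \qquad
  C_1 = 3 a n (n+1) e^{\theta} \,.
\end{equation}

\begin{lem}
\label{contract}
If $\nu \in L_U(\bX)$ has total mass zero, then
$\|\nu P^t\|_U \leq C_1 r^t \|\nu\|_U$ for all $t \geq 0$.
\end{lem}

\begin{proof}
Let $\Phi_t$ and $\Phi'_t$ be independent copies started at $\bx$ and
$\bx_0$. The pair $\Psi_t = (\Phi_t, \Phi'_t)$ is a non-explosive
Markov jump process in which one coordinate moves at a time. By Lemma
\ref{level}, the function $W(\by, \by') = \ell(\by) + \ell(\by')$
satisfies the hypotheses of Lemma \ref{descent} with
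$\Lambda = 2n/\tau_{\cR}$.

At the first time $T$ when $W(\Psi_t) = 0$, both copies are at $\bx_0$.
By the strong Markov property,
$\mathbb{P}[\Phi_t = \by, \, T \leq t] =
\mathbb{P}[\Phi'_t = \by, \, T \leq t]$ for every $\by$. Before time
$T$ we have $W(\Psi_t) \geq 1$, so
$U(\Phi_t) + U(\Phi'_t) \leq 2 + W(\Psi_t) \leq 3 W(\Psi_t)$. Therefore
\begin{equation}
\label{couple}
\begin{split}
  \|P^t(\bx, \cdot) - P^t(\bx_0, \cdot)\|_U
  &\leq \mathbb{E}[U(\Phi_t) + U(\Phi'_t); \, t < T] \\
  &\leq 3 e^{\theta} r^t \ell(\bx) \leq C_1 r^t U(\bx) \,.
\end{split}
\end{equation}
Since $\nu$ has mass zero,
$\nu P^t = \sum_{\bx} \nu(\bx) \big( P^t(\bx, \cdot) - P^t(\bx_0,
\cdot) \big)$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mu_t = P^t(\bx_0, \cdot)$, which lies in $L_U(\bX)$ by
\eqref{growth}. For $0 \leq s \leq 1$, Lemma \ref{contract} and
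\eqref{growth} give
$$
  \|\mu_{t+s} - \mu_t\|_U \leq C_1 r^t \|\mu_s - \mu_0\|_U
  \leq C_1 (2 + b n / \tau_{\cR}) \, r^t \,.
$$
Summing a geometric series shows that $\mu_t$ is Cauchy as
$t \to \infty$, so it converges in $L_U(\bX)$ to a probability measure
$\pi$. For every $s \geq 0$ we have
$\|\pi P^s - \mu_{t+s}\|_U \leq C_1 \|\pi - \mu_t\|_U \to 0$, and hence
$\pi P^s = \pi$.

Part (a) is Lemma \ref{contract} with $\nu = \mu - \pi$. In particular
$P^t(\bx, \by) \to \pi(\by)$ for all $\bx, \by$. If $\pi'$ is any
invariant probability measure, dominated convergence gives
$\pi'(\by) = \sum_{\bx} \pi'(\bx) P^t(\bx, \by) \to \pi(\by)$, so
$\pi' = \pi$.

Finally, put $\xi = \eta - \pi(\eta)$. Part (a), applied to the point
mass at $\bx$, gives
$$
  |P^t \eta(\bx) - \pi(\eta)|
  = \big| \big( P^t(\bx, \cdot) - \pi \big)(\xi) \big|
  \leq C_1 r^t \big( U(\bx) + \pi(U) \big) \|\xi\|_U \,.
$$
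Dividing by $U(\bx) \geq 1$ proves (b) with $C_2 = C_1 (1 + \pi(U))$.
\end{proof}

\section{Conclusion}

We have derived the stochastic stability of the driven network from the
bookkeeping in Lemma \ref{level} and the single inequality \eqref{key}.
Only two facts about the interactions were used: a kick keeps the
potential in $\Gamma$, and a spike creates at most $n$ pending kicks.
Under \eqref{param}, the proof therefore applies without change to the
voltage-dependent inhibition of \cite{LCY} and to the fixed connection
graphs of \cite{LL}. If the mean delay also depends on the type of the
receiving neuron, as in the simulations of \cite{LX}, one includes each
of the delay rates in the minimum that defines $c$.

Following \cite{LX}, we kept the value $M$ in $\Gamma$, although it can
only be inherited from the initial state. If neurons started at $M$ are
instead made to spike at time $0$, those spikes lower $\ell$, so
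\eqref{couple} and the theorem remain valid.

The rate in \eqref{const} is explicit, and it does not depend on the
synaptic strengths or the connection probabilities. It is extremely
slow for a large network, since the coupling waits until two entire
copies are refractory at once. We do not claim that it reflects the
relaxation times seen in simulations.

\end{document}
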